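\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{quotedtheorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\hL}{\widehat L}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bt}{Beta}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\title{Convex domination at every depth for sums of leading\\
Lyapunov exponents of truncated orthogonal products}
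\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a product of $N$ independent truncated Haar orthogonal matrices of size
$n$, the sum of the first $k$ Lyapunov exponents is usually approximated by a
sum of independent log-Beta variables. We prove that, after both are
centered, the log-Beta sum dominates it in convex order. This holds for all
$N,n,k$ and all truncation sizes. For the logarithm of the product of the $k$
largest singular values, the two variances differ by at most $C\log(ek)$, and
we deduce a Berry--Esseen bound that can be effective when $N\ll n$.
\end{abstract}

\section{Introduction}
\subsection{Model and main results}
We use the model of Dong~\cite{Dong}. Given positive integers
$n,N,l_1,\dots,l_N$, take independent Haar matrices in $\mathrm O(n+l_i)$,
call their upper-left $n\times n$ blocks $A_i$, and put
\[
 X=A_N\cdots A_1,\qquad \lambda_j=\frac1N\log s_j(X),
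\]
where $s_1\ge\dots\ge s_n$ are the singular values. Let $\Theta_k$ consist of
the first $k$ columns of the identity matrix. We compare
\begin{equation}\label{eq:L}
 L_k=2N(\lambda_1+\dots+\lambda_k)
 \qquad\text{with}\qquad
 \hL_k=\log\det(\Theta_k^*X^*X\Theta_k).
\end{equation}
Thus $\hL_k$ is the logarithm of the squared volume of the image of one fixed
frame, and $L_k$ is the maximum of this quantity over all orthonormal
$k$-frames. By QR decomposition, $\hL_k$ is a sum of independent variables
with laws $\log\Bt(\frac{n-j+1}2,\frac{l_i}2)$, for $i\le N$ and $j\le k$
\cite[Lemma~2.4]{Dong}. Its variance is
\begin{equation}\label{eq:v}
 v_k=\sum_{i=1}^N\sum_{j=1}^k
 \left[\psi_1\Bigl(\frac{n-j+1}2\Bigr)
      -\psi_1\Bigl(\frac{n-j+1+l_i}2\Bigr)\right],
\end{equation}
where $\psi_1$ is the trigamma function.

In \cite{HP,Dong}, information passes from $\hL_k$ to $L_k$ at the cost of an
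additive error of order $k\log(en/k)$. This error hides the fluctuations
unless the product is very deep. We ask whether any cost is necessary:
\emph{can maximizing over frames increase the fluctuations at all?}
Our first theorem says that it cannot.

\begin{theorem}\label{thm:main}
For all positive integers $n,N,l_1,\dots,l_N$, all $1\le k\le n$ and every
convex $\varphi:\RR\to\RR$,
\begin{equation}\label{eq:convex}
 \EE\,\varphi(L_k-\EE L_k)\le\EE\,\varphi(\hL_k-\EE\hL_k).
\end{equation}
In particular, for $x>0$,
\begin{equation}\label{eq:tails}
\begin{split}
 \Prob(L_k-\EE L_k\ge x)&\le\exp\Bigl(-\frac{x^2}{2v_k}\Bigr),\\
 \Prob(L_k-\EE L_k\le -x)&\le\exp\Bigl(-\frac{x^2}{2v_k+4x/(n-k+1)}\Bigr).
\end{split}
\end{equation}
Moreover, for $1\le j\le k$,
\begin{equation}\label{eq:cov}
 \Cov(\lambda_j,\lambda_k)\ge0,\qquad
 \Cov(L_j,L_k)\le\Cov(\hL_j,\hL_k)=v_j.
\end{equation}
These inequalities remain true, with the same right-hand sides, if the
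$\lambda_j$ and $L_k$ are computed from $XZ$ for a deterministic invertible
matrix $Z$.
\end{theorem}

The second theorem measures how much is lost in this comparison. For $k<n$ put
\begin{equation}\label{eq:V}
 V_{n,k}=\sum_{j=1}^k\left[\psi_1\Bigl(\frac j2\Bigr)
                -\psi_1\Bigl(\frac{n-k+j}2\Bigr)\right].
\end{equation}

\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ such that, for the product $X$ and all
values of $n,N,l_i$ and $1\le k\le n$,
\begin{equation}\label{eq:deficit}
 0\le v_k-\Var L_k\le C\log(ek).
\end{equation}
With $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:BE}
 \sup_{z\in\RR}\abs{\Prob\Bigl(\frac{L_k-\EE L_k}{\sqrt{v_k}}\le z\Bigr)-\Phi(z)}
 \le C\left(\frac{\log(ek)}{v_k}+\frac1{(n-k+1)\sqrt{v_k}}\right).
\end{equation}
For fixed $k<n$, we have $v_k-\Var L_k\to V_{n,k}$ as $N\to\infty$.
\end{theorem}

Since $V_{n,k}$ has order $\log(ek)$ for $k\le n/2$, the logarithm in
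\eqref{eq:deficit} cannot be improved. Sending the depth to infinity in
Theorem~\ref{thm:main} also gives a sharp inequality in which no matrix
product appears.

\begin{corollary}\label{cor:det}
Let $1\le k<n$, and let $P$ be a deterministic real positive semidefinite
$n\times n$ matrix of rank at least $k$. If $\Theta$ is a Haar-distributed
orthonormal $k$-frame and $G$ is an $n\times k$ standard Gaussian matrix, then
\[
 \Var\log\det(\Theta^*P\Theta)\le V_{n,k},\qquad
 \Var\log\det(G^*PG)\le\sum_{j=1}^k\psi_1(j/2).
\]
Both are equalities when $P$ has rank $k$.
\end{corollary}

Unitary, rectangular and Gaussian factors are treated in
Section~\ref{sec:ext}. We add two remarks on the scope of the theorems.

\begin{remark}
Let $l=\min_il_i$. Then $v_k\ge2Nkl/(n(n+l))$ by \cite[Lemma~2.6]{Dong}, so the
bound \eqref{eq:BE} tends to zero when
\[
 N\gg\Bigl(n+\frac{n^2}l\Bigr)\frac{\log(ek)}k .
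\]
For the top exponent no logarithm of $n$ is needed. If $k,l\ge cn$ for a fixed
$c>0$, depth $N\gg\log n$ is enough. Note that \eqref{eq:BE} concerns one
partial sum, centered at its own mean. It is not a joint approximation of
$\lambda_1,\dots,\lambda_k$.
\end{remark}

\begin{remark}
The restriction to leading sums matters. If $N=l_1=1$ and $n\ge2$, then
$\lambda_1=\dots=\lambda_{n-1}=0$, so $L_n-L_{n-1}=\hL_n$ has larger variance
than $\hL_n-\hL_{n-1}$. Orthogonal invariance alone is also insufficient. Let
$A=U\diag(e^\xi,1,\dots,1)U'$, where $U,U'$ are Haar, $\xi$ is uniform on
$\{0,\varepsilon\}$, and all three are independent. Then
$\Var\log\norm A=\varepsilon^2/4$, whereas
$\Var\log\norm{A\Theta_1}\le3\varepsilon^2/(2n(n+2))+O(\varepsilon^3)$. The
latter is smaller for $n\ge2$ and small $\varepsilon>0$.
\end{remark}

\subsection{Prior Work}
For the classical theory, in which $n$ is fixed and $N\to\infty$, see Bougerol
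and Lacroix~\cite{BL}. Forrester~\cite{For15} computed the limiting exponents
and variances for truncated Haar factors, and the independent Beta laws of the
QR diagonal appear in Reddy~\cite{Reddy}.

When $n$ grows with $N$, complex products can be studied through determinantal
formulas. Liu, Wang and Wang~\cite{LWW} proved a transition from Airy to
Gaussian statistics for complex Ginibre products, and Gorin and Sun~\cite{GS}
proved Gaussian global fluctuations for several unitarily invariant products.
Ahn~\cite{Ahn} obtained limit theorems for $\beta$-Jacobi product processes.
The recent preprint \cite{GOE} treats GOE edge statistics for real Ginibre
products of depth small compared with the width. These works identify limit
laws in particular scaling regimes. Our inequalities hold for every value of
the parameters, although we do not claim that $v_k$ is the true order of
$\Var L_k$ when $v_k=O(\log(ek))$.

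The closest results are non-asymptotic. Hanin and Paouris~\cite{HP} proved
concentration for sums of Lyapunov exponents of real Gaussian products. In our
normalization, their bound applies to deviations of $L_k$ larger than
$Ck\log(en/k)$. Dong~\cite{Dong} adapted their method to truncations. He proved
concentration for $\hL_k$, and a joint Gaussian approximation for
$\lambda_1,\dots,\lambda_k$ whose error vanishes when
$N\gg k^{7/2}(n+n^2/l)\log^2(en)$. By Theorem~\ref{thm:main}, his centered moment
bounds for $\hL_k$ hold for $L_k$ with the same constants.

Several of our tools are borrowed. The transition law for one rank-one factor
is the Dixon--Anderson density, which was used for orthogonal products by Ahn
and Strahov~\cite{AS}. Association was introduced in \cite{EPW}. The covariance
identity and the interpolation in Section~\ref{sec:finish} are those of Stein's
method for self-decomposable laws, as developed by Arras and
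Houdr\'e~\cite{AH}. Comparison theorems based on one-sided Stein inequalities
are known in the Gaussian setting~\cite{NPV}. The new steps are the
deterministic estimate of Lemma~\ref{lem:key} and its combination with
association and reordering in Proposition~\ref{prop:stein}.

\subsection{Outline of the article}
Section~\ref{sec:main} proves Theorem~\ref{thm:main}. We split the product into
rank-one factors, show that its singular values are associated, and bound the
effect of the last factor. Since any factor can be moved to the last position,
this gives a Stein inequality for $L_k$. Section~\ref{sec:sharp} proves
Corollary~\ref{cor:det} and then Theorem~\ref{thm:sharp}.
Section~\ref{sec:ext} contains the extensions.

\medskip
\noindent\textbf{Notation.} The letter $C$ stands for a universal constant,
not always the same one, and $*$ is the adjoint. We write $\theta=1/2$. The
proofs are arranged to apply to complex matrices with $\theta=1$.

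\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
A random vector $\xi$ is \emph{associated} if $\Cov(f(\xi),g(\xi))\ge0$ for all
bounded coordinatewise nondecreasing $f,g$. The inequality extends by
truncation to square-integrable $f(\xi),g(\xi)$, and association is preserved
under convergence in law~\cite{EPW}. We need two classical results.

\begin{quotedtheorem}[FKG inequality, see \cite{KR}]
Let $\xi$ have a smooth positive density $\varrho$ on a product of open
intervals. If $\partial_i\partial_j\log\varrho\ge0$ for all $i\ne j$, then $\xi$
is associated.
\end{quotedtheorem}

\begin{quotedtheorem}[Dixon--Anderson, see {\cite[Section~4.2]{ForBook}}]
Let $p_1>\dots>p_{n+1}$, and let $w$ have the Dirichlet law with parameters
$a_1,\dots,a_{n+1}>0$. The zeros $c_i\in(p_{i+1},p_i)$ of
$z\mapsto\sum_hw_h/(z-p_h)$ have joint density proportional to
\[
 \prod_{i<j}(c_i-c_j)\prod_{i=1}^n\prod_{h=1}^{n+1}\abs{c_i-p_h}^{a_h-1}.
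\]
\end{quotedtheorem}

\subsection{Rank-one factors}
For an integer $d>n$, let $u$ be the first $n$ coordinates of a uniform unit
vector in dimension $d$. Let $U$ be an independent Haar $n\times n$ matrix. We
call
\[
 B=U(I-uu^*)^{1/2}
\]
a \emph{factor of type $d$}. Its law is bi-invariant, that is, invariant under
left and right orthogonal multiplication. The weights
\begin{equation}\label{eq:w}
 w_h=\abs{u_h}^2\quad(h\le n),\qquad w_{n+1}=1-\norm u^2=\det(B^*B)
\end{equation}
have the Dirichlet law with parameters $(\theta,\dots,\theta,\theta(d-n))$.

\begin{lemma}\label{lem:split}
\textup{(i)} Let $n\le r<r'$, and let $A$ be the upper-left $r\times n$ block of
a Haar matrix of size $r'$. Then $A^*A$ has the law of $Y^*Y$, where $Y$ is a
product of independent factors of types $r+1,\dots,r'$.

\textup{(ii)} For independent factors $B_1,\dots,B_M$, the joint law of their
product and the vector $(\det(B_m^*B_m))_{m\le M}$ does not depend on the order
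of multiplication.
\end{lemma}

\begin{proof}
(i) Let $F_d$ be the upper-left $d\times n$ block and $P_d=F_d^*F_d$, so that
$P_{r'}=I$. By left invariance, $F_d=\Theta P_d^{1/2}$ with $\Theta$ a Haar
$n$-frame in dimension $d$, independent of $P_d$. Deleting the last row $u^*$ of
$\Theta$ gives
\[
 P_{d-1}=P_d^{1/2}(I-uu^*)P_d^{1/2}.
\]
Since $u$ is rotation invariant, this is the change in law of $Y^*Y$ when $Y$
is multiplied on the left by an independent factor of type $d$.

(ii) Condition on the singular values of every factor. The factors remain
independent and bi-invariant. A bi-invariant law is preserved by taking
adjoints, so two adjacent factors satisfy
$BB'\stackrel{\mathrm d}=(BB')^*=B'^*B^*\stackrel{\mathrm d}=B'B$.
This is Gelfand's classical argument.
\end{proof}

A left invariant law is determined by the law of the Gram matrix. We may
therefore replace $A_i$ by factors of types $n+1,\dots,n+l_i$. From now on
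\begin{equation}\label{eq:general}
 X=B_M\cdots B_1,
\end{equation}
with independent factors of arbitrary types $d_1,\dots,d_M>n$.

We record the laws of the fixed-frame quantities in this notation. Put
$L_0=\hL_0=0$ and $T_j=\hL_j-\hL_{j-1}$. The leading $j\times j$ minor of
$I-uu^*$ is $1-w_1-\dots-w_j$. By the stick-breaking property of the Dirichlet
law, the ratios of consecutive minors are independent
$\Bt(\theta(d-j),\theta)$ variables. Successive QR decompositions, as in
\cite[Lemma~2.4]{Dong}, then show that $T_1,\dots,T_n$ are independent, with
\begin{equation}\label{eq:T}
 \log\EE e^{tT_j}=\Psi(t-\theta j)-\Psi(-\theta j),\qquad
 \Psi(s)=\sum_{m=1}^M\log\frac{\Gamma(\theta d_m+s)}{\Gamma(\theta d_m+\theta+s)}.
\end{equation}
They also give, with independent summands,
\begin{equation}\label{eq:Y}
 \hL_k\stackrel{\mathrm d}=\sum_{m=1}^MY_m,\qquad
 Y_m\sim\log\Bt\bigl(\theta(d_m-k),\theta k\bigr).
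\end{equation}
By the series for the polygamma functions, the cumulant $\kappa_r$ of order
$r\ge2$ of $\hL_k$ satisfies
\[
 (-1)^r\kappa_r=r!\sum_{m=1}^M\sum_{q\ge0}\int_0^{\theta k}
       \bigl(\theta(d_m-k)+q+s\bigr)^{-r-1}\,ds .
\]
Since $d_m\ge n+1$ and $\kappa_2=v_k$, it follows that
\begin{equation}\label{eq:cumulants}
 \abs{\kappa_r}\le\frac{r!}2\,\alpha^{2-r}v_k,\qquad \alpha=\theta(n-k+1).
\end{equation}

\subsection{Association of the singular values}
Suppose that a matrix $Y$ has squared singular values $p_1>\dots>p_n>0$, and
multiply it on the left by an independent factor $B$. Write $u$ in an
eigenbasis of $YY^*$; this preserves its law and its independence from $Y$.
The new squared singular values $c_1,\dots,c_n$ are the eigenvalues of
\begin{equation}\label{eq:step}
 (I-uu^*)^{1/2}\diag(p)\,(I-uu^*)^{1/2}.
\end{equation}
With $p_{n+1}=0$, the characteristic polynomial of this matrix is
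\[
 \prod_{h\le n}(z-p_h)\Bigl(1+\sum_{h\le n}\frac{w_hp_h}{z-p_h}\Bigr)
 =z\prod_{h\le n}(z-p_h)\sum_{h=1}^{n+1}\frac{w_h}{z-p_h}.
\]
Hence, almost surely,
\begin{equation}\label{eq:secular}
 \sum_{h=1}^{n+1}\frac{w_h}{c_i-p_h}=0,\qquad p_{i+1}<c_i<p_i .
\end{equation}
In particular the singular values stay distinct.

If $Z'\to Z$ with $Z$ invertible, the logarithms of the singular values of
$XZ'$ converge to those of $XZ$ uniformly in $X$. This allows us to assume, in
Lemma~\ref{lem:assoc} and Proposition~\ref{prop:stein}, that $Z$ has distinct
singular values. All these logarithms have finite moments, because the $B_m$
are contractions and $\log\det(B_m^*B_m)$ has finite moments.

\begin{lemma}\label{lem:assoc}
The vector of ordered singular values of $XZ$ is associated.
\end{lemma}

\begin{proof}
We use induction on $M$, the case $M=0$ being trivial. Given $p$, the vector
$c$ has the Dixon--Anderson density. Its mixed logarithmic derivatives are
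$(c_i-c_j)^{-2}>0$, so $c$ is conditionally associated. By \eqref{eq:step} and
the min-max principle, each $c_i$ is nondecreasing in $p$ for fixed $u$. Thus,
for bounded nondecreasing $f,g$, both terms in
\[
 \Cov(f(c),g(c))=\EE\Cov(f(c),g(c)\mid p)
   +\Cov\bigl(\EE[f(c)\mid p],\EE[g(c)\mid p]\bigr)
\]
are nonnegative, the second by the induction hypothesis.
\end{proof}

\subsection{The effect of the last factor}
Fix $k<n$. Parametrize the weights by
\[
 b=w_{k+1}+\dots+w_{n+1},\qquad b'=\frac{w_{n+1}}b,
\]
and the two vectors of proportions $(w_h/(1-b))_{h\le k}$ and
$(w_h/(b-w_{n+1}))_{k<h\le n}$. For a factor of type $d$ these four objects are
independent, and
\begin{equation}\label{eq:b}
 b\sim\Bt\bigl(\theta(d-k),\theta k\bigr),\qquad \det(B^*B)=bb'.
\end{equation}

\begin{lemma}\label{lem:key}
Fix $p$ and the two vectors of proportions, and let
$\ell=\sum_{i\le k}\log c_i$, with $c$ defined by \eqref{eq:secular}. Then
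\[
 0\le\frac{\partial\ell}{\partial\log b}\le1,\qquad
 \frac{\partial\ell}{\partial b'}\le0 .
\]
\end{lemma}

\begin{proof}
Use the inner product $\langle f,g\rangle=\sum_{h=1}^{n+1}w_hf(p_h)g(p_h)$, and
put $r_i(x)=1/(c_i-x)$. Equation \eqref{eq:secular} says that
$\langle r_i,1\rangle=0$. Since $r_ir_j=(r_i-r_j)/(c_j-c_i)$ for $i\ne j$, the
functions $1,r_1,\dots,r_n$ are orthogonal. Define
\[
 K(x)=1+\sum_{i\le k}\frac{r_i(0)\,r_i(x)}{\langle r_i,r_i\rangle}.
\]
Orthogonality gives
\begin{equation}\label{eq:K}
 \langle K,1\rangle=1,\qquad \langle K,K\rangle=K(0).
\end{equation}
On $[0,c_k)$ the function $K$ is increasing and at least one. This interval
contains $p_h$ for every $h>k$.

Differentiating \eqref{eq:secular} gives
$dc_i=\langle r_i,r_i\rangle^{-1}\sum_hr_i(p_h)\,dw_h$. Since $1/c_i=r_i(0)$ and
$\sum_hdw_h=0$, we obtain
\begin{equation}\label{eq:dl}
 d\ell=\sum_{h=1}^{n+1}K(p_h)\,dw_h .
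\end{equation}
Increasing $b'$ moves weight from $p_{k+1},\dots,p_n$ to $0$, where $K$ is
smaller. This proves the second claim.

For the first, let $J=\sum_{h>k}w_hK(p_h)$. When $b$ varies,
$dw_h=w_h\,d\log b$ for $h>k$, and $dw_h=-\frac b{1-b}w_h\,d\log b$ for $h\le k$.
By \eqref{eq:K} and \eqref{eq:dl},
\[
 \frac{\partial\ell}{\partial\log b}=J-\frac b{1-b}(1-J)=\frac{J-b}{1-b}.
\]
We have $J\ge b$ because $K(p_h)\ge1$ for $h>k$. Finally,
\[
 K(0)=\langle K,K\rangle\ge\sum_{h>k}w_hK(p_h)^2\ge K(0)\,J ,
\]
so $J\le1$.
\end{proof}

\subsection{Completion of proof of Theorem~\ref{thm:main}}\label{sec:finish}
For $y>0$ define
\[
 \omega_m(y)=e^{-\theta(d_m-k)y}\,\frac{1-e^{-\theta ky}}{1-e^{-y}},\qquad
 \omega=\sum_{m=1}^M\omega_m .
\]
Gauss's integral for the digamma function gives
\begin{equation}\label{eq:levy}
 \frac d{dt}\log\EE e^{tY_m}=-\int_0^\infty e^{-ty}\omega_m(y)\,dy .
\end{equation}
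By uniqueness of Laplace transforms,
$\EE[-Y_mg(Y_m)]=\int_0^\infty\EE g(Y_m-y)\,\omega_m(y)\,dy$ for Lipschitz $g$.
Equivalently,
\begin{equation}\label{eq:identity}
 \Cov(g(Y_m),Y_m)=\int_0^\infty\EE\bigl[g(Y_m)-g(Y_m-y)\bigr]\omega_m(y)\,dy .
\end{equation}
In particular $v_k=\int_0^\infty y\,\omega(y)\,dy$. The sum $\hL_k$ satisfies
\eqref{eq:identity} with $\omega$ in place of $\omega_m$. We now show that $L_k$
satisfies the corresponding inequality.

\begin{proposition}\label{prop:stein}
Let $L_k$ be computed from $XZ$. For every nondecreasing Lipschitz function $f$,
\begin{equation}\label{eq:stein}
 \Cov(f(L_k),L_k)\le\Cov(f(L_k),L_n)
 \le\int_0^\infty\EE\bigl[f(L_k)-f(L_k-y)\bigr]\omega(y)\,dy .
\end{equation}
\end{proposition}

\begin{proof}
If $k=n$, then $L_n-\hL_n$ is constant and equality holds. Let $k<n$. Both
$f(L_k)$ and $L_n-L_k$ are nondecreasing functions of the singular values, so
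Lemma~\ref{lem:assoc} gives the first inequality. Since the determinant is
multiplicative,
\[
 \Cov(f(L_k),L_n)=\sum_{m=1}^M\Cov\bigl(f(L_k),\log\det(B_m^*B_m)\bigr).
\]
To evaluate the $m$th term we may, by Lemma~\ref{lem:split}(ii), assume that
$B_m$ is applied last. By \eqref{eq:b}, this term is then
\[
 \Cov(f(L_k),\log b)+\Cov(f(L_k),\log b').
\]
With all other variables fixed, $f(L_k)$ is nonincreasing in $b'$ by
Lemma~\ref{lem:key}. As $b'$ is independent of those variables, the second
covariance is at most zero.

For the first covariance, condition on everything except $Y_m=\log b$ and write
$L_k=\ell(Y_m)$. Lemma~\ref{lem:key} shows that $\ell$ is Lipschitz and that
$\ell(Y_m-y)\ge\ell(Y_m)-y$. Applying \eqref{eq:identity} to $f\circ\ell$ gives
\[
 \Cov(f(L_k),\log b)\le\int_0^\infty\EE\bigl[f(L_k)-f(L_k-y)\bigr]\omega_m(y)\,dy .
\]
The right-hand side involves only the law of $L_k$, which is the same for every
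ordering. We may therefore sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:assoc} gives $\Cov(\lambda_j,\lambda_k)\ge0$ and
$\Cov(L_j,L_k)\le\Cov(L_j,L_n)$. The last covariance is at most $v_j$, by
\eqref{eq:stein} with index $j$ and $f(x)=x$. This proves \eqref{eq:cov}.

For \eqref{eq:convex}, we first check that $\omega$ is nonincreasing. If
$\gamma=\theta k\ge1$, the logarithmic derivative of
$(1-e^{-\gamma y})/(1-e^{-y})$ is
$\gamma/(e^{\gamma y}-1)-1/(e^y-1)\le0$. In the remaining case $\theta=1/2$ and
$k=1$, we have $\omega_m(y)=e^{-(d_m-2)y/2}/(e^{y/2}+1)$ with $d_m\ge2$.

By \eqref{eq:levy}, the characteristic function of $\hL_k-\EE\hL_k$ is
$e^{\Lambda(t)}$, where
\[
 \Lambda(t)=\int_0^\infty\bigl(e^{-ity}-1+ity\bigr)\frac{\omega(y)}y\,dy .
\]
For $0<s\le1$, the function $\Lambda(t)-\Lambda(st)$ has the same form, with
$\omega(y)$ replaced by $\omega(y)-\omega(y/s)\ge0$. Hence, for $0\le s\le1$,
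there is a centered variable $\xi_s$ of variance $(1-s^2)v_k$ with
characteristic function $e^{\Lambda(t)-\Lambda(st)}$. Take it independent of
$W=L_k-\EE L_k$.

Let $\varphi''$ be a Schwartz function, and put
$f_s(x)=\EE\varphi'(sx+\xi_s)$. We claim that
\begin{equation}\label{eq:interp}
 \EE\varphi(W)-\EE\varphi(\xi_0)
 =\int_0^1\Bigl(\EE[Wf_s(W)]
   -\int_0^\infty\EE[f_s(W)-f_s(W-y)]\,\omega(y)\,dy\Bigr)ds .
\end{equation}
For $\varphi(x)=e^{itx}$, this formula follows by differentiating
$\EE[e^{itsW}]e^{\Lambda(t)-\Lambda(st)}$ in $s$. For affine $\varphi$, both
sides vanish. It therefore holds for $\varphi_t(x)=(1+itx-e^{itx})/t^2$. By
Fourier inversion of $\varphi''$, the given $\varphi$ is an affine function plus
an integral of the $\varphi_t$ against an integrable weight. The bounds
$\abs{\varphi_t''}\le1$, $\abs{\varphi_t'(x)}\le\abs x$ and
$\abs{\varphi_t(x)}\le x^2$ justify Fubini's theorem, which proves the claim.

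If $\varphi$ is also convex, then $f_s$ is nondecreasing and Lipschitz, and
Proposition~\ref{prop:stein} shows that \eqref{eq:interp} is at most zero.
Applying this to Gaussian smoothings of $(x-a)_+$ gives
$\EE(W-a)_+\le\EE(\xi_0-a)_+$ for every $a$. For variables with equal means,
this is equivalent to \eqref{eq:convex}.

Finally take $\varphi(x)=e^{\pm tx}$. Using \eqref{eq:levy} and
$e^{-x}-1+x\le x^2/2$ for the upper sign, and \eqref{eq:cumulants} for the lower
sign, we get
\[
 \log\EE e^{tW}\le\frac{v_kt^2}2\quad(t>0),\qquad
 \log\EE e^{-tW}\le\frac{v_kt^2}{2(1-t/\alpha)}\quad(0<t<\alpha).
\]
Markov's inequality with $t=x/v_k$ and $t=x/(v_k+x/\alpha)$, respectively,
proves \eqref{eq:tails}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
In this section $L_k$ refers to $X$ itself. By right invariance, we can write
$X^*X=O\diag(p)O^*$, where $p_1\ge\dots\ge p_n$ and $O$ is Haar and independent
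of $p$. For $\abs I=h$, let $O_I$ be the submatrix with rows $1,\dots,h$ and
columns $I$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
 e^{\hL_h}=\sum_{\abs I=h}p_I\abs{\det O_I}^2,\qquad p_I=\prod_{i\in I}p_i .
\end{equation}
The weights $\abs{\det O_I}^2$ sum to one and have a common law. Put
$H_h=\log\abs{\det O_{\{1,\dots,h\}}}^2$, with $H_0=H_n=0$. Then
\begin{equation}\label{eq:sandwich}
 L_h+H_h\le\hL_h\le L_h .
\end{equation}
For $0<h<n$, the variable $e^{H_h}$ is a product of independent
$\Bt(\theta j,\theta(n-h))$ variables, $1\le j\le h$; see the proof of
\cite[Lemma~3.1]{Dong}. Thus $\Var H_h=V_{n,h}\le C\log(eh)$.

Let $e_h$ be the $h$th elementary symmetric polynomial in $p$, and put
\[
 \zeta_h=\binom nh\frac{e^{\hL_h}}{e_h},\qquad
 \sigma_h=\Var T_h=\Psi''(-\theta h).
\]
Since $\Psi''$ is positive and decreasing, $\sigma_h$ increases with $h$.

\subsection{Two moment estimates}
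\begin{lemma}\label{lem:moments}
We have $\zeta_0=1$. For $1\le h\le n$,
\begin{equation}\label{eq:zeta}
 \EE\zeta_h=1,\qquad \EE\zeta_h^{-1/4}\le(eh)^C .
\end{equation}
For $1\le j\le k<n$,
\begin{equation}\label{eq:gap}
 \EE e^{(T_{k+1}-T_j)/8}\le e^{-(\sigma_j+\dots+\sigma_k)/32}.
\end{equation}
\end{lemma}

\begin{proof}
Given $p$, formula \eqref{eq:CB} expresses $\zeta_h$ as a convex combination of
variables distributed as $\binom nhe^{H_h}$, which has mean one. The function
$g(t)=\log\EE[(\binom nhe^{H_h})^t]$ vanishes at $0$ and $1$. On $[-1/4,1]$,
\[
 0\le g''\le\sum_{j\le h}\psi_1(\theta j-1/4)\le C\log(eh).
\]
Hence $g(-1/4)\le C\log(eh)$, and Jensen's inequality gives \eqref{eq:zeta}.

By \eqref{eq:T} and independence, the logarithm of the left side of
\eqref{eq:gap} is
\[
 -\int_0^{1/8}\int_{-\theta(k+1)+t}^{-\theta j-t}\Psi''(s)\,ds\,dt .
\]
For each $j\le h\le k$, the inner interval meets $[-\theta(h+1),-\theta h]$ in a
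set of length at least $1/4$. On that set $\Psi''\ge\sigma_h$.
\end{proof}

\subsection{The limit of infinite depth}
The next lemma uses the classical fact that exterior powers of a long product
are nearly of rank one; compare \cite{BL}.

\begin{lemma}\label{lem:limit}
Fix $k<n$ and an invertible matrix $Z$, and let $\Theta$ be a Haar $k$-frame.
Along any sequence of products \eqref{eq:general} with $\sigma_k\to\infty$,
\begin{align*}
 v_k&=\Var L_k+V_{n,k}+o(1),\\
 \Var L_k(XZ)&=\Var L_k+\Var\log\det(\Theta^*ZZ^*\Theta)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Take $\Theta$ to be the first $k$ columns of $O$, let $\mathbf o$ be their wedge
product, and put $\eta=p_{k+1}/p_k$. In the positive semidefinite order,
\[
 \mathbf o\mathbf o^*\preceq e^{-L_k}\textstyle\bigwedge^k(X^*X)
 \preceq\mathbf o\mathbf o^*+\eta I .
\]
It follows that
\[
 \hL_k=L_k+H_k+\varepsilon_1,\qquad
 L_k(XZ)=L_k+\log\det(\Theta^*ZZ^*\Theta)+\varepsilon_2,
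\]
where $0\le\varepsilon_1,\varepsilon_2\le\log(1+C_Z\eta e^{-H_k})$ for a constant
$C_Z$ depending only on $Z$. In each formula the first two terms on the right
are independent. Since $\log\eta=L_{k+1}-2L_k+L_{k-1}$, \eqref{eq:sandwich} gives
\[
 \eta e^{-H_k}\le\exp(T_{k+1}-T_k-H_{k-1}-H_k-H_{k+1}).
\]
Use $\log^2(1+x)\le Cx^{1/32}$, H\"older's inequality with four equal exponents,
and \eqref{eq:gap}. This yields $\EE\varepsilon_i^2=O(e^{-\sigma_k/128})$, with
a constant depending on $n$ and $Z$. Since
$\Var L_k\le v_k\le k\sigma_k$, the errors contribute $o(1)$ to the variances.
\end{proof}

For fixed $n$ we have $\sigma_k\to\infty$ as $N\to\infty$, so this proves the last
assertion of Theorem~\ref{thm:sharp}.

\begin{proof}[Proof of Corollary~\ref{cor:det}]
If $P$ is invertible, take $Z=P^{1/2}$. Theorem~\ref{thm:main} gives
$\Var L_k(XZ)\le v_k$ at every depth. Subtracting the two formulas in
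Lemma~\ref{lem:limit} proves the first inequality. For singular $P$, apply it to
$P+\varepsilon I$ and use Fatou's lemma in the formula
$2\Var\xi=\EE(\xi-\xi')^2$, where $\xi'$ is an independent copy. If $P$ has rank
$k$, then $\log\det(\Theta^*P\Theta)$ has the law of $H_k$ plus a constant.

For the Gaussian statement, write $G=\Theta(G^*G)^{1/2}$. The two factors are
independent, and $\Var\log\det(G^*G)=\sum_{j\le k}\psi_1(\theta(n-k+j))$.
\end{proof}

\subsection{The variance deficit at finite depth}
\begin{proof}[Proof of \eqref{eq:deficit}]
The lower bound is part of Theorem~\ref{thm:main}. Let $C_0$ be a large
universal constant. The upper bound is trivial if $k=n$ or
$v_k<C_0\log(ek)$. Otherwise, let $j\le k$ be the largest index for which
\[
 \tau:=\sigma_j+\dots+\sigma_k\ge C_0\log(ek).
\]
Then
\begin{equation}\label{eq:choice}
 v_k-v_j<C_0\log(ek),\qquad v_j\le j\sigma_j\le k\tau .
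\end{equation}
Discard the singular values after the $k$th in \eqref{eq:CB}, and define
\[
 R=\log\sum_{\abs I=j,\ I\subset\{1,\dots,k\}}p_I\abs{\det O_I}^2\le\hL_j .
\]
We bound $\Var R$ from above and from below.

The sum is affine in each $p_i$, with nonnegative coefficients. Hence
$\partial R/\partial\log p_i\in[0,1]$ for $i\le k$. Both $\EE[R\mid p]$ and
$L_k-\EE[R\mid p]$ are therefore nondecreasing functions of $p$. By
Lemma~\ref{lem:assoc} their covariance is nonnegative, so
$\Var\EE[R\mid p]\le\Var L_k$. Corollary~\ref{cor:det}, applied to
$\diag(p_1,\dots,p_k,0,\dots,0)$, gives $\Var(R\mid p)\le V_{n,j}$. Thus
\begin{equation}\label{eq:Rupper}
 \Var R\le\Var L_k+C\log(ek).
\end{equation}

Next we show that $R$ is close to $\hL_j$. Every discarded set $I$ contains an
index larger than $k$. Hence
\[
 e^{\hL_j}-e^R=\zeta'\binom nj^{-1}e_{j-1}\sum_{i>k}p_i
\]
for a variable $\zeta'\ge0$ with $\EE\zeta'\le1$. Also
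\[
 (k+1)e_{k+1}=\sum_{\abs I=k}p_I\sum_{i\notin I}p_i\ge e_k\sum_{i>k}p_i .
\]
Substituting $e_h=\binom nhe^{\hL_h}/\zeta_h$, we find
\[
 1-e^{R-\hL_j}\le\frac{j(n-k)}{n-j+1}\,e^{T_{k+1}-T_j}\,
       \frac{\zeta'\zeta_k}{\zeta_{j-1}\zeta_{k+1}} .
\]
The first fraction is at most $k$. By Lemma~\ref{lem:moments} and Markov's
inequality, outside an event of probability at most $(ek)^Ce^{-\tau/256}$,
\[
 T_{k+1}-T_j\le-\tau/8,\qquad
 \max\{\zeta',\zeta_k,\zeta_{j-1}^{-1},\zeta_{k+1}^{-1}\}\le e^{\tau/64}.
\]
These bounds give $1-e^{R-\hL_j}\le ke^{-\tau/16}$. For $C_0$ large enough, we
conclude that
\[
 \Prob\bigl(\lvert R-\hL_j\rvert>\varepsilon\bigr)\le\varepsilon,\qquad
 \varepsilon=e^{-\tau/512}.
\]

Let $(R',\hL_j')$ be an independent copy of $(R,\hL_j)$, and put
$D=\hL_j-\hL_j'$. By \eqref{eq:cumulants}, $\EE D^4\le C(1+v_j)^2$. With
probability at least $1-2\varepsilon$ we have
$(R-R')^2\ge D^2-4\varepsilon\abs D$. The Cauchy--Schwarz inequality gives
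\[
 2\Var R\ge\EE D^2-4\varepsilon\,\EE\abs D-(2\varepsilon\,\EE D^4)^{1/2}
 \ge2v_j-C\sqrt\varepsilon\,(1+k\tau).
\]
The last term is bounded by a universal constant when $C_0\ge2048$. So
$\Var R\ge v_j-C$. Together with \eqref{eq:choice} and \eqref{eq:Rupper}, this
proves \eqref{eq:deficit}.
\end{proof}

\subsection{Completion of proof of Theorem~\ref{thm:sharp}}
\begin{proof}[Proof of \eqref{eq:BE}]
For Lipschitz $f$, let $\mathcal D(f)$ be the last expression in
\eqref{eq:stein} minus the first. The functional $\mathcal D$ is linear and is
nonnegative on nondecreasing functions. Its value at the identity function is
$\Delta=v_k-\Var L_k$. Applying it to $\operatorname{Lip}(f)\,x\pm f(x)$ gives
$\abs{\mathcal D(f)}\le\operatorname{Lip}(f)\,\Delta$.

Put $W=(L_k-\EE L_k)/\sqrt{v_k}$. Let $\xi\ge0$ be independent of $W$, with
$\sqrt{v_k}\,\xi$ having density $s\mapsto v_k^{-1}\int_s^\infty\omega(y)\,dy$.
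After rescaling, the bound on $\mathcal D$ reads
\begin{equation}\label{eq:approxstein}
 \abs{\EE f'(W-\xi)-\EE[Wf(W)]}\le\operatorname{Lip}(f)\,\Delta/v_k .
\end{equation}
By \eqref{eq:levy} and \eqref{eq:cumulants},
\[
 \mu:=\EE\xi=\frac{\abs{\kappa_3}}{2v_k^{3/2}}\le\frac3{2\alpha\sqrt{v_k}} .
\]
The equation $f'(x)-xf(x)=\mathbf 1_{\{x\le z\}}-\Phi(z)$ has a solution with
$\abs f\le1$ and $\abs{f'}\le1$ \cite[Lemma~2.3]{CGS}. For this solution,
$\abs{(W-\xi)f(W-\xi)-Wf(W)}\le(\abs W+1)\xi$. Since $\EE\abs W\le1$,
\eqref{eq:approxstein} yields
\[
 \sup_z\abs{\Prob(W-\xi\le z)-\Phi(z)}\le\delta:=\Delta/v_k+2\mu .
\]
It remains to remove $\xi$. Since $\Prob(\xi\le2\mu)\ge1/2$, for every $s\ge0$,
\[
 \Prob(z<W\le z+s)\le2\,\Prob(z-2\mu<W-\xi\le z+s)\le4\delta+4\mu+2s .
\]
Averaging over $s=\xi$ gives
$0\le\Prob(W-\xi\le z)-\Prob(W\le z)\le4\delta+6\mu$. The left side of
\eqref{eq:BE} is thus at most $5\delta+6\mu$, and \eqref{eq:deficit} completes
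the proof.
\end{proof}

\section{Extensions of the main theorems}\label{sec:ext}
In each case below, $L_k$ and $\hL_k$ are defined by \eqref{eq:L}, and $v_k$
denotes $\Var\hL_k$.

\subsection{Truncated Haar unitary matrices}
The proofs used only that the weights \eqref{eq:w} are Dirichlet with
$\theta\in\{1/2,1\}$, together with invariance under the corresponding compact
group. Taking $\theta=1$ gives the following.

\begin{theorem}
Theorems~\ref{thm:main} and~\ref{thm:sharp} and Corollary~\ref{cor:det} hold
over $\mathbb C$, with Haar unitary matrices and with every argument of $\psi_1$
doubled.
\end{theorem}

\subsection{Rectangular matrix products}
Over either field, let $A_i$ be the upper-left $n_i\times n_{i-1}$ blocks of
independent Haar matrices of sizes $n_i+l_i\ge n_{i-1}$, where $l_i\ge1$. Put
$n=\min_{0\le i\le N}n_i$.

\begin{theorem}
For $1\le k\le n$, the inequalities \eqref{eq:convex}, \eqref{eq:tails} and
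\eqref{eq:cov} hold for $X=A_N\cdots A_1$. If $n_0=n$, then \eqref{eq:deficit} and
\eqref{eq:BE} hold as well.
\end{theorem}

\begin{proof}
Let $\mathcal T$ be the multiset obtained by listing the integers in
$(n_i,n_i+l_i]$ for each $i$. By the rectangular QR computation in
\cite[Section~3.3]{Dong}, $\hL_k$ has the law \eqref{eq:Y} with types
$\mathcal T$.

Suppose first that $n_0=n$. By right invariance, the restriction of $A_i$ to the
range of $A_{i-1}\cdots A_1$ is conditionally distributed as an $n_i\times n$
Haar block. Lemma~\ref{lem:split}(i) shows that $X^*X$ has the same law as for
the product \eqref{eq:general} with types $\mathcal T$. All the claims follow in
this case.

In general, choose $i_0$ with $n_{i_0}=n$. Apply the preceding argument to
$A_N\cdots A_{i_0+1}$ and to $(A_{i_0}\cdots A_1)^*$, which both start in
dimension $n$. The nonzero singular values of $X$ are then distributed as those
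of a product \eqref{eq:general}. Its types are the integers in
$(n_{i-1},n_i+l_i]$ for $i\le i_0$ and in $(n_i,n_i+l_i]$ for $i>i_0$. By
telescoping, this multiset is $\mathcal T$ with one copy of each integer in
$(n,n_0]$ removed. Restoring these types adds independent summands to
\eqref{eq:Y}. By Jensen's inequality, this can only increase the upper bounds in
\eqref{eq:convex}--\eqref{eq:cov}.
\end{proof}

\subsection{Gaussian factors}
\begin{corollary}
The inequalities \eqref{eq:convex}--\eqref{eq:cov}, \eqref{eq:deficit} and
\eqref{eq:BE} hold for the square product $X$ when some or all of the $A_i$ are
replaced by independent standard Gaussian matrices over the same field.
\end{corollary}

\begin{proof}
Multiplying a factor by a constant does not change any centered quantity. For
fixed $n$, the matrix $\sqrt{l_i}A_i$ converges in law to a standard Gaussian
matrix as $l_i\to\infty$. After this rescaling, the log-Beta representation
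shows that every moment of $\hL_k$ stays bounded. By \eqref{eq:sandwich}, the
same is true of $L_k$. Hence means, covariances and expectations of the
functions $(x-a)_+$ converge, and each inequality passes to the limit.
\end{proof}

\end{document}
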